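# Posterior Consistency of Bayesian Nonparametric Calibration without Sampling Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet process beta mixture used by Bassetti, Casarin and Ravazzolo to calibrate and combine predictive distributions. They obtain weak posterior consistency for i.i.d. data from a continuous density that satisfies entropy and tail conditions. For positive input densities, we prove that the posterior merges with the empirical distribution along every data sequence whose mass does not escape to the boundary. Weak consistency therefore holds at every distribution, discrete and singular ones included, and under arbitrary ergodic dependence. A finite-sample bound holds for each data set. The worst-case Wasserstein rate is exactly $n^{-1/3}$ under the usual gamma prior on the beta precision, whereas a heavier-tailed prior attains the minimax rate $n^{-1/2}$ up to logarithms. For time-varying inputs we prove that the mixture components are calibrated, and we obtain strong consistency of the conditional densities without Markov or stationarity assumptions.

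## 1 Introduction

A forecaster who holds several predictive distributions usually has to issue a single one, and wants its probability integral transforms (PITs) to be uniform. To this end Ranjan and Gneiting (2010) and Gneiting and Ranjan (2013) apply a beta distribution function to a linear pool. Bassetti, Casarin and Ravazzolo (2015), henceforth BCR, replace the single beta transform by a Dirichlet process mixture. Their main result, Theorem 4.1, verifies the Kullback–Leibler property, and hence weak consistency, for i.i.d. observations. The true density must be continuous, have finite divergence from a pool, and integrate the logarithms of both tails of that pool. Their Theorem 4.2 treats correctly specified ergodic Markov chains under a compactly supported base measure.

Most related work also starts from the Kullback–Leibler property of Schwartz (1965). For beta and Bernstein mixtures see Petrone and Wasserman (2002), Wu and Ghosal (2008), and the adaptive rates of Rousseau (2010) for Hölder densities. Binette and Guillotte (2018) obtain strong consistency at bounded densities on compact spaces. Bariletto and Walker (2026) remove several prior restrictions from Hellinger consistency for Gaussian mixtures, and Chae, De Blasi and Walker (2021) study Wasserstein distances. Dependent data are treated by Tang and Ghosal (2007) and Shalizi (2009). All these results require a sampling distribution with a density. Camerlenghi et al. (2022) dispense with densities for priors, such as the Dirichlet process, that are placed directly on the law of the observations. The closest precedent for our type of statement is Diaconis and Freedman (1990), who show that multinomial posteriors concentrate near the empirical frequencies uniformly in the data.

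In this paper we prove such a statement for the infinite beta mixture. Theorem 4.1 gives weak consistency along individual sequences, for any base measure with full support. It removes BCR's conditions on the true density, the existence of that density, and independence. Theorems 4.2 and 4.3 give a bound for each data set and determine the worst-case rate. Corollary 4.1 gives uniform out-of-sample PITs without correct specification. Theorem 4.4 gives strong consistency for dependent data under the prior that BCR use in practice, which their Markov theorem excludes.

The main proof uses neither tests nor a true distribution. We first show that a posterior draw approximately satisfies the gradient inequality of the nonparametric maximum likelihood estimator (Lindsay, 1983). This step combines stick-breaking with Maurey's sampling argument (Pisier, 1981). We then use beta–Bernoulli conjugacy to split each kernel into narrower kernels, and a maximal coupling (Goldstein, 1979) to turn the inequality into a transport bound.

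Sections 2 and 3 describe the model and the prior. Section 4 states the results and gives examples, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Beta mixture calibration and combination

Let $\mathcal Y\subset\mathbb R$ be an open interval. At time $t$ we are given $M$ predictive cdfs $F_{1t},\dots,F_{Mt}$ on $\mathcal Y$, called the experts. Except in Proposition 4.1, their densities $f_{mt}$ are positive on $\mathcal Y$. They need not be continuous. For $\omega$ in the unit simplex $\Delta_M$ put
$$H_t(y|\omega)=\sum_m\omega_mF_{mt}(y),\qquad h_t(y|\omega)=\sum_m\omega_mf_{mt}(y).$$

Let $\theta=(\alpha,\beta,\omega)\in\Theta=(0,\infty)^2\times\Delta_M$, with precision $\nu=\alpha+\beta$ and mean $\mu=\alpha/\nu$. We write $b_\theta=b_{\alpha,\beta}=b^*_{\mu,\nu}$ for the beta density and $B_\theta$ for its cdf. The kernel, and its mixture by a finite measure $G$, are
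$$K_t(y;\theta)=b_\theta(H_t(y|\omega))\,h_t(y|\omega),\qquad f_t(y|G)=\int K_t(y;\theta)\,G(d\theta).$$
The cdf of $f_t(\cdot|G)$ is $F_t(\cdot|G)$.

Fix $y_1,\dots,y_n\in\mathcal Y$ and a probability measure $G=\sum_kw_k\delta_{\theta_k}$ with distinct atoms. Define the allocation probabilities and their averages by
$$r_{tk}=\frac{w_kK_t(y_t;\theta_k)}{f_t(y_t|G)},\qquad \bar w_k=\frac1n\sum_{t=1}^nr_{tk},\qquad \bar G=\sum_k\bar w_k\delta_{\theta_k}.$$
The *componentwise calibration error* is
$$R_n(G)=\sum_k\int_0^1\Big|\frac1n\sum_{t=1}^nr_{tk}\big[\mathbf 1\{H_t(y_t|\omega_k)\le u\}-B_{\theta_k}(u)\big]\Big|\,du .$$
Its $k$th term is $\bar w_k$ times the Wasserstein distance between the $k$th beta law and the pooled PITs allocated to it.

When the experts do not depend on $t$ we drop that index, write $\mathbb F_n$ for the empirical cdf, and use
$$W(F,F')=\int_{\mathcal Y}|F(y)-F'(y)|\,\min_mf_m(y)\,dy .$$
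This distance metrizes weak convergence of probability measures on $\mathcal Y$. For $M=1$ it is the Wasserstein distance on the PIT scale.

Extreme observations are counted by
$$z_t(y)=\max_m\log\frac1{F_{mt}(y)(1-F_{mt}(y))},\qquad \tau_n(\ell)=\frac1n\#\{t\le n:z_t(y_t)>\ell\}.$$
A data sequence is *tight* if $\lim_{\ell\to\infty}\limsup_n\tau_n(\ell)=0$. This holds almost surely whenever $z_t(y_t)$ is stationary and ergodic. For time-invariant experts it holds whenever $\mathbb F_n$ converges weakly to a distribution on $\mathcal Y$, because $z$ is bounded on compact sets.

## 3 Bayesian inference

The prior $\Pi$ of $G$ is the Dirichlet process $DP(\psi,G_0)$, with $\psi>0$ fixed. The posterior is
$$\Pi_n(dG)\propto\prod_{t=1}^nf_t(y_t|G)\,\Pi(dG),$$
and $\mathbb E_n$ denotes expectation under it, with the data held fixed. Our statements concern data for which the normalizing constant is finite. By Lemma S1.1(i), this includes all data if $\nu$ has moments of every order under $G_0$.

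For $0<\delta\le1/2$ let
$$\mathcal U_\delta(\theta)=[\alpha,\alpha+\delta]\times[\beta,\beta+\delta]\times\big((1-\delta)\omega+\delta\Delta_M\big).$$
Beyond full support, we use two conditions, each with $0<\kappa\le1$.

* **(A$_\kappa$)** There is $c_*>0$ such that $G_0(\mathcal U_\delta(\theta))\ge\delta^{c_*}e^{-c_*\nu^\kappa}$ for all $\theta$ and $\delta$.
* **(B$_\kappa$)** Under $G_0$ the variables $\mu$, $\nu^\kappa$ and $\omega$ are independent, with beta, gamma and Dirichlet laws respectively.

The base measure of BCR satisfies (B$_1$). Condition (B$_\kappa$) implies (A$_\kappa$) by Lemma S1.3, and (A$_\kappa$) implies (A$_{\kappa'}$) for $\kappa'>\kappa$.

We need two standard facts.

**(D1)** (Sethuraman, 1994.) Let $V_1,\dots,V_N$ be the first $N$ stick-breaking weights built from i.i.d. $\mathcal Be(1,\psi)$ variables, and let $V_0=1-\sum_{i\ge1}V_i$. Independently, let $\theta_1',\dots,\theta_N'$ be i.i.d. from $G_0$ and let $G\sim\Pi$. Then $G^+=V_0G+\sum_{i\ge1}V_i\delta_{\theta_i'}$ has law $\Pi$.

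**(D2)** (Antoniak, 1974; Lo, 1984.) The posterior extends to latent parameters $\vartheta_1,\dots,\vartheta_n$ with the following properties.

* Given $G$, they are independent, and $\vartheta_t=\theta_k$ with probability $r_{tk}$.
* Given them, $G$ is a Dirichlet process with parameter measure $\psi G_0+\sum_t\delta_{\vartheta_t}$.
* If $G_0$ is atomless, then given the partition defined by their ties, the value on a block $S$ has law proportional to $\prod_{t\in S}K_t(y_t;\theta)\,G_0(d\theta)$.

These properties follow from Fubini's theorem, so they hold for each fixed data set.

## 4 Posterior consistency

### 4.1 Consistency results for arbitrary observations

**Theorem 4.1.** *Assume that $G_0$ has full support. Along every tight sequence, $\mathbb E_nR_n(G)\to0$. If the experts are time-invariant, then also*
$$\mathbb E_nW\big(F(\cdot|G),\mathbb F_n\big)\to0 .$$
*In that case, whenever $\mathbb F_n$ converges weakly to a distribution $F_0$ on $\mathcal Y$, the posterior probability of every weak neighbourhood of $F_0$ tends to one.*

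The proof is in Supplementary Materials S3.1.

**Example 4.1 (Heavy tails, atoms and dependence).** Take normal experts and the base measure of BCR. Their tail condition then requires a finite variance. Theorem 4.1 gives almost sure weak consistency at the Cauchy, Poisson and Cantor distributions, and at the marginal law of any real stationary ergodic process.

In their i.i.d. theorem BCR require positivity of the pool only, so individual experts may vanish. The following complement covers that case. Thus their consistency conclusion is recovered in full, without their regularity conditions.

**Proposition 4.1.** *Let the experts be time-invariant with arbitrary densities, and let $G_0$ have full support. If the observations are i.i.d. with a density $f_0$ that vanishes almost everywhere on $\{\sum_mf_m=0\}$, then the posterior is almost surely weakly consistent at $f_0$.*

### 4.2 Rates of convergence

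For $1/2\le\kappa\le1$ put
$$\rho_n=\begin{cases}n^{-1/(1+2\kappa)},&1/2<\kappa\le1,\\ n^{-1/2}(\log n)^{3/2},&\kappa=1/2.\end{cases}$$

**Theorem 4.2.** *Assume (A$_\kappa$) with $1/2\le\kappa\le1$. There is $C=C(c_*,\kappa,M,\psi)$ such that, for all $n\ge3$, all experts, all data and all $\ell\ge\log n$,*
$$\mathbb E_nR_n(G)\le C\big(\rho_n+\ell n^{-1/2}\big)+3\tau_n(\ell).$$
*For time-invariant experts the same bound holds for $\mathbb E_nW(F(\cdot|G),\mathbb F_n)$.*

For the prior of BCR, the choice $\ell=n^{1/6}+\log n$ and Markov's inequality give
$$\mathbb E_nW\big(F(\cdot|G),\mathbb F_n\big)\le C\Big(1+\frac1n\sum_{t=1}^nz(y_t)^2\Big)n^{-1/3}$$
for every data set. With normal experts, the factor in parentheses is controlled by the fourth sample moment. The next result shows that the order is exact.

**Theorem 4.3.** *Assume (B$_\kappa$) with $1/2<\kappa\le1$. Let the experts be time-invariant, with densities that are continuously differentiable on a nondegenerate compact interval $I\subset\mathcal Y$. Then, as $n\to\infty$,*
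$$\sup_{y_1,\dots,y_n\in I}\mathbb E_nW\big(F(\cdot|G),\mathbb F_n\big)\asymp n^{-1/(1+2\kappa)}\asymp\sup_{F_0}E_{F_0}\mathbb E_nW\big(F(\cdot|G),F_0\big).$$
*Here $E_{F_0}$ refers to i.i.d. sampling. The second supremum may be taken over all distributions on $I$, or only over those with a continuous density bounded by $2/|I|$.*

Both theorems are proved in Supplementary Materials S3.2. No estimator has a worst-case risk in $W$ of smaller order than $n^{-1/2}$, as one sees by restricting to laws on two fixed points. Hence a gamma prior on $\nu$ loses a power of $n$, while a gamma prior on $\sqrt\nu$ is minimax up to logarithms. Rousseau (2010) uses a similar tail, for a common precision, to obtain adaptive density estimation.

### 4.3 Consistency results for dependent observations

Theorems 4.1 and 4.2 already allow arbitrary dependence. They yield out-of-sample calibration when the experts vary through a common transformation. Suppose that
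$$f_{mt}(y)=f_m(T_t(y))\,T_t'(y).\tag{1}$$
Here the $f_m$ are positive densities on an open interval $\mathcal X$. The map $T_t$ from $\mathcal Y$ onto $\mathcal X$ is the primitive of a positive function $T_t'$, and may depend on the past in any way. A single expert, or a pool with given weights, always has this form, with $T_t$ its cdf and $f_1$ uniform.

**Corollary 4.1.** *Assume (1) and that $G_0$ has full support. Suppose that the empirical cdf of $x_t=T_t(y_t)$ converges weakly to a continuous cdf on $\mathcal X$. Then the empirical distribution of the one-step-ahead PITs $\mathbb E_{t-1}F_t(y_t|G)$ converges weakly to the uniform law.*

**Example 4.2 (Mixture of autoregressive processes).** In Section 5.2 of BCR the experts are normal autoregressions with a common coefficient $\phi$, and the data follow a skew-normal mixture autoregression. Their theory concerns skewness $\pm1$, and they examine other values by simulation. Corollary 4.1, with $T_t(y)=y-\phi y_{t-1}$, covers every skewness. It also covers any stationary ergodic process for which $y_t-\phi y_{t-1}$ has a continuous law.

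For general experts we can also treat the conditional densities. Let $(y_t)$ be adapted to a filtration $(\mathcal G_t)$, with conditional density $p_t$ given $\mathcal G_{t-1}$, and let the $f_{mt}$ be $\mathcal G_{t-1}$-measurable. Put
$$d_n(G)=\frac1n\sum_{t=1}^n\int|p_t(y)-f_t(y|G)|\,dy .$$

**Theorem 4.4.** *Assume (B$_\kappa$) and that the data are almost surely tight. For every probability measure $G^*$ on $\Theta$, almost surely,*
$$\limsup_n\mathbb E_nd_n(G)\le4\big(\limsup_nd_n(G^*)\big)^{1/2}.$$
*In particular, $\mathbb E_nd_n(G)\to0$ almost surely if $p_t=f_t(\cdot|G^*)$ for some $G^*$.*

The proofs are in Supplementary Materials S3.3. Unlike Theorem 4.2 of BCR, this result needs no Markov property, continuity or logarithmic integrability, and its conclusion is in $L^1$. The two theorems concern different base measures, since theirs has compact support.

## 5 Discussion

Weak consistency of the infinite beta mixture is a deterministic property of its posterior, and a sampling model is needed only to make the empirical distribution converge. The worst-case speed is set by the prior tail of the precision. This favours a gamma prior on $\sqrt\nu$ over the customary gamma prior on $\nu$.

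Two limits should be noted. We do not claim that the logarithmic factor for $\kappa=1/2$ is optimal. Also, for misspecified time-varying experts that do not satisfy (1), we prove calibration of the components but not uniformity of the PITs of the whole mixture.

## References

Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* 2, 1152–1174.

Bariletto, N. and Walker, S. G. (2026). Posterior consistency of infinite Gaussian mixtures with Kullback–Leibler support. arXiv:2612.37389.

Bassetti, F., Casarin, R. and Ravazzolo, F. (2015). Bayesian nonparametric calibration and combination of predictive distributions. arXiv:1502.07246.

Binette, O. and Guillotte, S. (2018). Bayesian nonparametrics for directional statistics. arXiv:1807.00305.

Camerlenghi, F., Dolera, E., Favaro, S. and Mainini, E. (2022). Wasserstein posterior contraction rates in non-dominated Bayesian nonparametric models. arXiv:2201.12225.

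Chae, M., De Blasi, P. and Walker, S. G. (2021). Posterior asymptotics in Wasserstein metrics on the real line. *Electron. J. Stat.* 15. arXiv:2003.05599.

Diaconis, P. and Freedman, D. (1990). On the uniform consistency of Bayes estimates for multinomial probabilities. *Ann. Statist.* 18, 1317–1327.

Gneiting, T. and Ranjan, R. (2013). Combining predictive distributions. *Electron. J. Stat.* 7, 1747–1782.

Goldstein, S. (1979). Maximal coupling. *Z. Wahrsch. Verw. Gebiete* 46, 193–204.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* 11, 86–94.

Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* 12, 351–357.

Petrone, S. and Wasserman, L. (2002). Consistency of Bernstein polynomial posteriors. *J. R. Stat. Soc. B* 64, 79–100.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

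Ranjan, R. and Gneiting, T. (2010). Combining probability forecasts. *J. R. Stat. Soc. B* 72, 71–91.

Rousseau, J. (2010). Rates of convergence for the posterior distributions of mixtures of Betas and adaptive nonparametric estimation of the density. *Ann. Statist.* 38, 146–180.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 10–26.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4, 639–650.

Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* 3, 1039–1074.

Tang, Y. and Ghosal, S. (2007). Posterior consistency of Dirichlet mixtures for estimating a transition density. *J. Statist. Plann. Inference* 137, 1711–1726.

Wu, Y. and Ghosal, S. (2008). Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Stat.* 2, 298–331.

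---

# Supplementary Materials

## S1 Preliminary results

**Lemma S1.1.** *Let $u\in(0,1)$ and $v=u(1-u)$.*

*(i) $b_\theta(u)\le\sqrt{\min(\alpha,\beta)}/v$ and $b_\theta(u)\le\sqrt{2\nu/v}+1/v$.*

*(ii) $b^*_{\mu,\nu}(u)/\nu$ is nonincreasing in $\nu$.*

*(iii) If $\nu\ge\delta^{-2}$ and $|u-\mu|>\delta$, then $b^*_{\mu,\nu}(u)\le e^{1-\nu\delta^2}\,b^*_{\mu,\delta^{-2}}(u)$.*

*Proof.* Let $D=\mu\log\frac\mu u+(1-\mu)\log\frac{1-\mu}{1-u}\ge0$. As in Rousseau (2010), we apply Stirling's formula. Its logarithmic remainder is positive and decreasing, so
$$b_\theta(u)\le\sqrt{\frac{\nu\mu(1-\mu)}{2\pi}}\;\frac{e^{-\nu D}}v .$$
This gives the first bound in (i), and the second when $\mu(1-\mu)\le8v$. Otherwise assume by symmetry that $\mu\ge u$. Then $\mu>8u$, so $D\ge\mu\log8-\mu\ge\mu$. Hence $b_\theta(u)\le\sqrt\alpha e^{-\alpha}/v\le1/v$.

With $x=\operatorname{logit}u-\operatorname{logit}\mu$ we have $D=\varphi(x):=\log(1-\mu+\mu e^x)-\mu x$, and
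$$b^*_{\mu,\nu}(u)=\frac{e^{-\nu D}}{vZ(\nu)},\qquad Z(\nu)=\int_{\mathbb R}e^{-\nu\varphi(x)}dx .$$
The function $\varphi$ is convex and $\varphi(0)=0$. Therefore $\nu Z(\nu)=\int e^{-\nu\varphi(x/\nu)}dx$ is nondecreasing in $\nu$. For $\nu\ge\nu'$ it follows that
$$b^*_{\mu,\nu}(u)\le(\nu/\nu')\,e^{-(\nu-\nu')D}\,b^*_{\mu,\nu'}(u),$$
which proves (ii). For (iii), take $\nu'=\delta^{-2}$ and $s=\nu\delta^2$. Pinsker's inequality gives $D\ge2\delta^2$, and $se^{-2(s-1)}\le e^{1-s}$. ∎

Let $e_m$ be the vertices of $\Delta_M$. Denote by $\Lambda_\ell$ the average of the $2M$ point masses at $(\frac12,\frac12,e_m)$ and $(\frac1\ell,\frac1\ell,e_m)$, $m=1,\dots,M$.

**Lemma S1.2.** *Let $L,\ell\ge1$, $\nu\le L+1$ and $z_t(y)\le\ell$.*

*(i) $K_t(y;\theta)\le14M(\sqrt L+\ell)\,f_t(y|\Lambda_\ell)$.*

*(ii) If $0<\eta\le1$, $\delta=\eta/(4Le^\ell)$ and $\theta'\in\mathcal U_\delta(\theta)$, then $K_t(y;\theta')\ge e^{-\eta}K_t(y;\theta)$.*

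*Proof.* Put $u=H_t(y|\omega)$, $u_m=F_{mt}(y)$ and $v_m=u_m(1-u_m)$. By concavity, $u(1-u)\ge\sum_m\omega_mv_m\ge e^{-\ell}$ for every $\omega$. Lemma S1.1(i) then gives
$$K_t(y;\theta)\le\sum_mf_{mt}(y)\big(2\sqrt{L/v_m}+1/v_m\big).$$
We have $v_m^{-1/2}=\pi b_{1/2,1/2}(u_m)$. The beta function satisfies $\mathrm B(a,a)\le2/a$, and $v_m^{-1/\ell}\le e$, so $1/v_m\le2e\ell\,b_{1/\ell,1/\ell}(u_m)$. Since $2\pi$ and $2e$ are less than $7$, (i) follows.

For (ii) let $u'=H_t(y|\omega')$, so that $|u'-u|\le\delta$. The beta function decreases in each argument, so $b_{\theta'}(u')\ge e^{-\ell\delta}b_\theta(u')$. Between $u$ and $u'$ we have
$$|(\log b_\theta)'|\le\max(\nu,1)\,e^\ell.\tag{S1}$$
Finally, $h_t(y|\omega')\ge(1-\delta)h_t(y|\omega)\ge e^{-2\delta}h_t(y|\omega)$. The total loss in the logarithm is at most $\delta(\ell+(L+1)e^\ell+2)\le4Le^\ell\delta=\eta$. ∎

Let $\mathcal O$ be the set of distinct values among $\vartheta_1,\dots,\vartheta_n$, and put $s_n=\psi/n+1/(2\sqrt n)$.

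**Lemma S1.3.** *(i) For every measurable $\chi:\Theta\to[0,1]$, $\mathbb E_n|\int\chi\,d(G-\bar G)|\le s_n$. Also $\mathbb E_nG(\mathcal O^c)\le\psi/n$.*

*(ii) Under (B$_\kappa$) there is $C$ such that, for all data,*
$$\mathbb E_n\sum_{\theta\in\mathcal O}\nu^\kappa\le Cn,\qquad \mathbb E_n\sum_k\min(1,n\bar w_k)\,\nu_k^\kappa\le Cn .$$

*(iii) Condition (B$_\kappa$) implies (A$_\kappa$).*

*Proof.* (i) Let $\hat\chi=n^{-1}\sum_t\chi(\vartheta_t)$. By (D2), given the $\vartheta_t$, the variable $\int\chi\,dG$ has mean within $\psi/n$ of $\hat\chi$ and variance at most $1/(4n)$. Hence $\mathbb E_n|\int\chi\,dG-\hat\chi|\le s_n$. Since $\mathbb E_n(\hat\chi|G)=\int\chi\,d\bar G$, Jensen's inequality gives the first claim. The second is immediate from (D2).

(ii) Let $s=\nu^\kappa$ have prior density proportional to $s^{a-1}e^{-cs}$. Condition on the partition and on the value of $(\mu,\omega)$ for a block of size $j$. By (D2) and Lemma S1.1(ii), the conditional density of $s$ is $s^{a+j/\kappa-1}e^{-cs}$ times a nonincreasing function. Its mean is therefore at most $(a+j/\kappa)/c$. Summing over the blocks gives the first bound. Given $G$, the atom $\theta_k$ lies in $\mathcal O$ with probability at least $1-e^{-n\bar w_k}\ge\frac12\min(1,n\bar w_k)$. This gives the second bound.

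(iii) Keep the part of $\mathcal U_\delta(\theta)$ on which $\alpha'-\alpha\ge\delta/2$, $\beta'-\beta\ge\delta/2$ and $\omega_m'-(1-\delta)\omega_m\ge\delta/(2M)$ for all $m$. Its volume is a constant times $\delta^{M+1}$. On this set $\nu'\le\nu+1$, and each of $\mu'$, $1-\mu'$, $\nu'$, $\omega'_m$ is at least a constant times $\delta/(1+\nu)$. The density of $G_0$ there is thus at least $c\,(\delta/(1+\nu))^Ce^{-C\nu^\kappa}$. The claim follows because $\log(1+\nu)\le C\nu^\kappa$ and $\delta\le1/2$. ∎

## S2 Calibration of the mixture components

For $L\ge1$ define
$$\varepsilon_L(G)=\sup_\Lambda\Big\{\frac1n\sum_{t=1}^n\min\Big(1,\frac{f_t(y_t|\Lambda)}{f_t(y_t|G)}\Big)-\Lambda(\Theta)\Big\},$$
where $\Lambda$ ranges over the finite measures on $\{\nu\le L+1\}$. Then $0\le\varepsilon_L\le1$, and it suffices to consider $0<\Lambda(\Theta)\le1$. The quantity $\varepsilon_L$ is lower semicontinuous in $(f_t(y_t|G))_{t\le n}$, hence measurable. Put
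$$c(L,\delta)=\sup_{\theta:\,\nu\le L+1}\big(-\log G_0(\mathcal U_\delta(\theta))\big).$$
We first show that $\varepsilon_L$ is small under the posterior, and then that it controls $R_n$.

**Lemma S2.1.** *Let $L,\ell\ge1$ and $0<\lambda\le1$. Set*
$$\eta=\lambda^2/3,\quad\delta=\eta/(4Le^\ell),\quad N_0=\lceil14M(\sqrt L+\ell)\rceil,\quad N=N_0+2M,$$
*and $\Gamma=\psi\log6+N\log(N/(\psi\eta))+Nc(L,\delta)$. Then, for all data,*
$$\mathbb E_n\varepsilon_L(G)\le\tau_n(\ell)+7\lambda+\frac{\Gamma}{n\lambda}.$$

*Proof.* Fix $G$, and fix $\Lambda$ on $\{\nu\le L+1\}$ with mass $a\in(0,1]$. Let $\mathcal I=\{t\le n:z_t(y_t)\le\ell\}$.

*Reduction to finitely many atoms.* Draw $N_0$ independent points from $\Lambda/a$, and let $\Lambda'$ give mass $a/N_0$ to each. Put
$$x_t=\frac{f_t(y_t|\Lambda)}{f_t(y_t|G)},\qquad X_t=\frac{f_t(y_t|\Lambda')}{f_t(y_t|G)},\qquad \zeta_t=\frac{f_t(y_t|\Lambda_\ell)}{f_t(y_t|G)}.$$
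For $t\in\mathcal I$ we have $EX_t=x_t$, and Lemma S1.2(i) gives $\operatorname{Var}X_t\le x_t\zeta_t$. Thus $X=X_t/\max(1,x_t)\le X_t$ has mean $\min(1,x_t)$ and second moment at most $1+\zeta_t$. We claim that
$$E\log(1+\lambda X+\lambda^2\zeta_t)\ge\lambda\min(1,x_t)-5\lambda^2 .$$
If $\lambda\zeta_t\ge2$, the left side is at least $\log(1+2\lambda)\ge\lambda$. Otherwise the inequality $\log(1+s)\ge s-s^2/2$ bounds it below by
$$\lambda\min(1,x_t)+\lambda^2\zeta_t-\lambda^2(1+\zeta_t)-\lambda^4\zeta_t^2,$$
and $\lambda^4\zeta_t^2\le4\lambda^2$. This proves the claim. We may therefore fix a realization of $\Lambda'$ with
$$\sum_{t\in\mathcal I}\log(1+\lambda X_t+\lambda^2\zeta_t)\ge\lambda\sum_{t\in\mathcal I}\min(1,x_t)-5n\lambda^2.\tag{S2}$$

*Prior probability of adding these atoms.* Write
$$\frac{G+\lambda\Lambda'+\lambda^2\Lambda_\ell}{1+\lambda a+\lambda^2}=p_0G+\sum_{i=1}^Np_i\delta_{\theta_i^\circ}.$$
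Here $p_0\ge1/3$, and every $\theta_i^\circ$ has precision at most $L+1$. In (D1), consider the event
$$V_i\ge(1-\eta)p_i\quad(0\le i\le N),\qquad\theta_i'\in\mathcal U_\delta(\theta_i^\circ)\quad(1\le i\le N).$$
The vector $(V_1,\dots,V_N)$ has density
$$\psi^NV_0^{\psi-1}\prod_{i=1}^{N-1}(1-V_1-\dots-V_i)^{-1}\ge\psi^NV_0^\psi .$$
The constraints on the weights define a simplex of volume $\eta^N/N!$, on which $V_0\ge1/6$. So the event has probability at least $e^{-\Gamma}$.

On this event, Lemma S1.2(ii) and $(1-\eta)e^{-\eta}\ge e^{-\lambda^2}$ give, for every $t\le n$,
$$\frac{f_t(y_t|G^+)}{f_t(y_t|G)}\ge e^{-\lambda a-2\lambda^2}\big(1+(\lambda X_t+\lambda^2\zeta_t)\mathbf 1\{t\in\mathcal I\}\big).\tag{S3}$$

*Conclusion.* Let $\Psi(G)$ be the expectation of $\prod_tf_t(y_t|G^+)/f_t(y_t|G)$ over the $V_i$ and $\theta_i'$. By (S2) and (S3),
$$\log\Psi(G)\ge-\Gamma-7n\lambda^2+n\lambda\Big(\frac1n\sum_{t=1}^n\min(1,x_t)-a-\tau_n(\ell)\Big).$$
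The left side does not depend on $\Lambda$, so the last parenthesis may be replaced by $\varepsilon_L(G)-\tau_n(\ell)$. By (D1), $G^+$ and $G$ have the same prior law, whence $\mathbb E_n\Psi(G)=1$. Jensen's inequality gives $\mathbb E_n\log\Psi(G)\le0$, and the lemma follows. ∎

**Lemma S2.2.** *Let $J\ge2$ be an integer and $L_j=4^j(J-j+1)$. For all data,*
$$\mathbb E_nR_n(G)\le18\cdot2^{-J}+s_n+6\sum_{j=2}^J2^{-j}\,\mathbb E_n\varepsilon_{L_j}(G).$$
*For time-invariant experts, $\mathbb E_nW(F(\cdot|G),\mathbb F_n)\le\mathbb E_nR_n(G)+s_n$.*

*Proof.* Fix $G$. We define three laws for $(\theta,U,\xi_1,\xi_2,\dots)$.

* Under $P$, draw $t$ uniformly from $\{1,\dots,n\}$, take $\theta=\theta_k$ with probability $r_{tk}$, and set $U=H_t(y_t|\omega_k)$.
* Under $Q$, draw $\theta$ from $G$ and then $U$ from $b_\theta$.
* Under $\bar Q$, draw $\theta$ from $\bar G$ and then $U$ from $b_\theta$.

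In each case the $\xi_i$ are conditionally i.i.d. Bernoulli with parameter $U$. Under both $P$ and $\bar Q$ the law of $\theta$ is $\bar G$, and
$$R_n(G)=\sum_k\int_0^1\big|P(\theta=\theta_k,U\le u)-\bar Q(\theta=\theta_k,U\le u)\big|\,du.\tag{S4}$$

*A comparison inequality.* Let $A$ be an event, and let $\chi_A(\theta,u)$ be its probability when $(\theta,U)=(\theta,u)$ is fixed. Suppose that
$$\chi_A(\theta_k,u)\,b_{\theta_k}(u)\le\int b_{\theta'}(u)\,\Lambda^k(d\theta')\quad\text{for all }k\text{ and }u,$$
where $\Lambda^k$ is a measure on $\{\nu'\le L+1,\ \omega'=\omega_k\}$. With $\Lambda=\sum_kw_k\Lambda^k$, the definition of $r_{tk}$ gives $P(A|t)\le\min\{1,f_t(y_t|\Lambda)/f_t(y_t|G)\}$. Hence
$$P(A)\le\sum_kw_k\Lambda^k(\Theta)+\varepsilon_L(G).\tag{S5}$$

*Splitting the kernels.* Let $i_L=\max(0,\lceil L-\nu\rceil)$, and let $\mathcal P_L$ be the countable partition generated by $(\theta,\xi_1,\dots,\xi_{i_L})$. These partitions become finer as $L$ increases. If the string $x=(\xi_1,\dots,\xi_{i_L})$ contains $s$ ones, put $\theta^L=(\alpha+s,\beta+i_L-s,\omega)$, with mean $\mu^L$. The precision of $\theta^L$ is at least $L$, and is at most $L+1$ when $\nu<L$. Writing $q_\theta(x)$ for the $Q$-probability of $x$ given $\theta$, conjugacy gives
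$$u^s(1-u)^{i_L-s}\,b_\theta(u)=q_\theta(x)\,b_{\theta^L}(u).\tag{S6}$$

By (S5) and (S6), $P(A)\le Q(A)+\varepsilon_L$ for every union $A$ of cells of $\mathcal P_L$ contained in $\{\nu<L\}$. In particular $\sum_{\nu_k<L}(\bar w_k-w_k)_+\le\varepsilon_L$. The cells with $\nu\ge L$ have the form $\{\theta=\theta_k\}$, and $P$ and $\bar Q$ give them equal mass. Therefore
$$\sum_{A\in\mathcal P_L}\big(P(A)-\bar Q(A)\big)_+\le\varepsilon_L+\sum_{\nu_k<L}(w_k-\bar w_k)_+\le2\varepsilon_L+|(G-\bar G)(\nu<L)|.\tag{S7}$$

Next let $L\ge\delta^{-2}$ and $A=\{|U-\mu^L|>\delta\}$. By (S6) and Lemma S1.1(iii),
$$\chi_A(\theta,u)\,b_\theta(u)\le e^{1-L\delta^2}\sum_xq_\theta(x)\,b^*_{\mu^L,\delta^{-2}}(u).$$
Integration in $u$, and (S5), give respectively
$$\bar Q(A)\le e^{1-L\delta^2},\qquad P(A)\le e^{1-L\delta^2}+\varepsilon_L.\tag{S8}$$

*Coupling.* Arrange $\mathcal P_{L_2},\dots,\mathcal P_{L_J}$ from finest to coarsest, and append the partition generated by $\theta$. At each stage, within each cell, match as much of the remaining $P$-mass as possible with remaining $\bar Q$-mass. Earlier matches lie inside single cells, so after a stage the unmatched $P$-mass in a cell $A$ is $(P(A)-\bar Q(A))_+$. After the last stage no mass remains.

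We obtain a coupling in which the two values of $\theta$ coincide. The probability that the two copies lie in different cells of $\mathcal P_{L_j}$ is at most the left side of (S7) with $L=L_j$. If they lie in the same cell, they share $\mu^{L_j}$. Writing $U,U'$ for the two copies and using (S8) with $\delta=2^{-j}$, we get
$$\Pr(|U-U'|>2^{1-j})\le3\varepsilon_{L_j}+|(G-\bar G)(\nu<L_j)|+2e^{-(J-j)} .$$
By (S4),
$$R_n(G)\le E|U-U'|\le2^{1-J}+\sum_{j=2}^J2^{1-j}\Pr(|U-U'|>2^{1-j}).$$
The first claim now follows from Lemma S1.3(i) and $\sum_{i\ge0}(2/e)^i<4$.

*Time-invariant experts.* Each $H(\cdot|\omega)$ is strictly increasing, so
$$\mathbb F_n(y)=P\big(U\le H(y|\omega)\big),\qquad F(y|\bar G)=\bar Q\big(U\le H(y|\omega)\big).$$
Split these probabilities according to $\theta=\theta_k$, use $\min_mf_m\le h(\cdot|\omega_k)$, and substitute $u=H(y|\omega_k)$. By (S4) this gives $W(F(\cdot|\bar G),\mathbb F_n)\le R_n(G)$. Lemma S1.3(i) with $\chi(\theta)=B_\theta(H(y|\omega))$, integrated over $y$, gives $\mathbb E_nW(F(\cdot|G),F(\cdot|\bar G))\le s_n$. ∎

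## S3 Proofs

### S3.1 Proofs of the results of Section 4.1

*Proof of Theorem 4.1.* For fixed $L$ and $\delta$, the sets $\mathcal U_\delta(\theta)$ with $\nu\le L+1$ are bounded translates of one set with nonempty relative interior. Each therefore contains a member of a fixed finite family of nonempty open subsets of $\Theta$. Full support gives $c(L,\delta)<\infty$.

In Lemma S2.1 let $n\to\infty$, and then $\ell\to\infty$ and $\lambda\to0$. Along every tight sequence this gives
$$\mathbb E_n\varepsilon_L(G)\to0\quad\text{for each }L.\tag{S9}$$
In Lemma S2.2 let $n\to\infty$ and then $J\to\infty$. Both limits in the theorem follow. If $\mathbb F_n$ converges weakly to $F_0$, the sequence is tight and $W(\mathbb F_n,F_0)\to0$, which gives the last claim. ∎

*Proof of Proposition 4.1.* Set $b_\theta(0)=b_\theta(1)=0$, and let $\bar h$ and $\bar H$ be the density and cdf of the equally weighted pool. Then $f_0=g_0(\bar H)\bar h$ almost everywhere for a density $g_0$ on $(0,1)$. Finite beta mixtures are $L^1$-dense among such densities, by Bernstein approximation.

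Given a small $\epsilon>0$, we can thus choose a finite beta mixture $g$ and $a>0$ such that
$$A=\{g(\bar H)\bar h\ge(1-\epsilon)f_0,\ a\le\bar H\le1-a\}$$
has $f_0$-probability at least $1-\epsilon$. Let $f_A$ be $f_0$ conditioned on $A$. Small changes in the parameters of the components of $g(\bar H)\bar h$ change their kernels on $A$ by factors uniformly close to one. Hence in (D1), with a probability $p>0$ that does not depend on $G$,
$$f(\cdot|G^+)\ge\epsilon f(\cdot|G)\ \text{ on }\mathcal Y,\qquad f(\cdot|G^+)\ge(1-5\epsilon)f_A\ \text{ on }A .$$

Let $S=\{t\le n:y_t\notin A\}$, and let $\Pi_S$ be the posterior given $(y_t)_{t\in S}$ alone. Both $\Pi_S$ and $\Pi_n$ are almost surely well defined, since their normalizing constants are probability densities in the data and are almost surely positive. Bounding the normalizing constant of $\Pi_n$ below by (D1), we get for every measurable $\mathcal B$
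$$\Pi_n(\mathcal B)\le p^{-1}\epsilon^{-|S|}(1-5\epsilon)^{-n}\int_{\mathcal B}\prod_{t\notin S}\frac{f(y_t|G)}{f_A(y_t)}\,\Pi_S(dG).$$

We finish with Schwartz's testing argument. Let $\mathcal B=\{G:|\int\phi\,(f(\cdot|G)-f_0)|>2\eta\}$, where $0\le\phi\le1$ is continuous, and take $\epsilon<\eta$. Let $\Omega_n$ be the event that $|S|\le2\epsilon n$ and that the average of $\phi(y_t)$ over $t\notin S$ is within $\eta$ of $\int\phi f_0$. Almost surely $\Omega_n$ holds for all large $n$.

Given $S$ and $(y_t)_{t\in S}$, the other observations are i.i.d. from $f_A$. Fubini's theorem and Hoeffding's inequality give
$$E[\Pi_n(\mathcal B)\mathbf 1_{\Omega_n}]\le p^{-1}\epsilon^{-2\epsilon n}(1-5\epsilon)^{-n}e^{-2\eta^2(1-2\epsilon)n}.$$
For small $\epsilon$ this is summable, so $\Pi_n(\mathcal B)\to0$ almost surely. Countably many pairs $(\phi,\eta)$ generate the weak neighbourhoods of $f_0$. ∎

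### S3.2 Proofs of the results of Section 4.2

*Proof of Theorem 4.2.* Take $J=\max\{2,\lceil(\log_2n)/(1+2\kappa)\rceil\}$, so that $L_j\le4^J\le16n$. If $L\le16n$ and $\lambda\ge n^{-1/2}$, then in Lemma S2.1 both $\log(1/\delta)$ and $\log(N/\eta)$ are at most $C\ell$. By (A$_\kappa$),
$$\Gamma\le CD_L,\qquad D_L=(\sqrt L+\ell)(L^\kappa+\ell).$$
If $D_L\le n$, take $\lambda=\sqrt{D_L/n}$. Otherwise use $\varepsilon_L\le1$. In both cases
$$\mathbb E_n\varepsilon_L\le\tau_n(\ell)+C\sqrt{D_L/n}.$$

For $\kappa=1/2$ we have $\sum_j2^{-j}\sqrt{D_{L_j}}\le J^{3/2}+\ell$. For $1/2<\kappa\le1$ we use $D_L\le L^{\kappa+1/2}+2\ell L+\ell^2$ and $\sqrt\ell J^{3/2}\le\ell+J^3$ to get
$$\sum_{j=2}^J2^{-j}\sqrt{D_{L_j}}\le C\big(2^{J(\kappa-1/2)}+\sqrt\ell\,J^{3/2}+\ell\big)\le C\big(2^{J(\kappa-1/2)}+\ell\big).$$
Both $2^{-J}$ and $2^{J(\kappa-1/2)}n^{-1/2}$ are of order $n^{-1/(1+2\kappa)}$. Lemma S2.2 and $6\sum_{j\ge2}2^{-j}=3$ complete the proof. ∎

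*Proof of Theorem 4.3.* The function $z$ is bounded on $I$, and $E_{F_0}W(\mathbb F_n,F_0)\le n^{-1/2}$. So both upper bounds follow from Theorem 4.2 with $\ell=\log n$.

For the lower bounds, rescale so that $I=[0,1]$, and put $c_0=\min_m\min_If_m>0$. By Lemma S1.3 and Markov's inequality, for every sample the event
$$\sum_{\theta\in\mathcal O}\nu^\kappa\le4Cn,\qquad G(\mathcal O^c)\le4\psi/n$$
has posterior probability at least $1/2$. We work on this event.

*Removing the narrow components.* Let $\delta=c_1\rho_n$. At most $4Cn\delta^{2\kappa}$ points of $\mathcal O$ have $\nu>\delta^{-2}$. To each of them attach the window $\{y\in I:|H(y|\omega)-\mu|\le\delta\}$, an interval of length at most $2\delta/c_0$. Let $A$ be the set of points of $[\delta,1-\delta]$ at distance greater than $\delta$ from all windows. Since $n\delta^{1+2\kappa}=c_1^{1+2\kappa}$, we can fix $c_1$ so that $|A|\ge1/2$ for all large $n$.

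On $I$, the pools $H(y|\omega)$ are bounded away from $0$ and $1$. By Lemma S1.1(i) and (iii), $b_\theta(H(y|\omega))\le C_1/\delta$ for all $\theta\in\mathcal O$ and all $y\in I$ outside the windows. Define
$$g(y)=\int_{\mathcal O}\min\{C_1/\delta,\,b_\theta(H(y|\omega))\}\,h(y|\omega)\,G(d\theta).$$
A beta density has at most two monotone pieces, and the $f_m$ are $C^1$ on $I$. Hence the total variation of $g$ on $I$ is at most $C_2/\delta$, for a constant $C_2\ge1$.

For $s\le\delta$ write $\Delta_sF(y)=F(y+s)-2F(y)+F(y-s)$. The truncation in $g$ is inactive within distance $s$ of $A$, so
$$\int_A|\Delta_sF(y|G)|\,dy\le s\int_0^{1-s}|g(x+s)-g(x)|\,dx+\frac{4\psi}n\le\frac{C_2s^2}\delta+\frac{4\psi}n .$$

*An oscillating density.* Take $N=\lceil10C_2/\delta\rceil$, $s=1/(2N)$, and $f_0(y)=1-\cos(2\pi Ny)$ on $I$. This density does not depend on the sample. We have $C_2s^2/\delta\le s/20$ and $\Delta_sF_0(y)=(4s/\pi)\sin(2\pi Ny)$. The subset of $I$ where $|\sin(2\pi Ny)|\le1/2$ has measure $1/3$, so $\int_A|\Delta_sF_0|\ge s/(3\pi)\ge s/10$. Consequently
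$$\frac4{c_0}W\big(F(\cdot|G),F_0\big)\ge\int_A\big|\Delta_sF(y|G)-\Delta_sF_0(y)\big|\,dy\ge\frac s{20}-\frac{4\psi}n .$$
Since $s\asymp\rho_n$, we have $\mathbb E_nW(F(\cdot|G),F_0)\ge c\rho_n$ for every sample and all large $n$. This is the second lower bound. The first follows on choosing a sample in $I$ with $W(\mathbb F_n,F_0)\le n^{-1/2}=o(\rho_n)$. ∎

### S3.3 Proofs of the results of Section 4.3

*Proof of Corollary 4.1.* The factors $T_t'(y_t)$ cancel from the posterior. It therefore equals the posterior for the time-invariant experts $f_m$ and the data $x_t$. Let $F_0$ be the limiting cdf. By Theorem 4.1, $\mathbb E_nF(\cdot|G)$ converges weakly to $F_0$, and the convergence is uniform because $F_0$ is continuous. Hence $\mathbb E_{t-1}F_t(y_t|G)-F_0(x_t)\to0$. By the continuous mapping theorem, the empirical law of the $F_0(x_t)$ tends to the uniform law. ∎

*Proof of Theorem 4.4.* Conditioning $G^*$ on $\{\nu\le L\}$ changes $d_n(G^*)$ by at most $2G^*(\nu>L)$. We may therefore assume that $\nu\le L$ under $G^*$. Fix an integer $\ell\ge1$, and write
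$$q_t=f_t(\cdot|G^*),\qquad Y_t=\{y:z_t(y)\le\ell\},\qquad\bar h_t=M^{-1}\sum_mf_{mt}.$$
We use a sieve selected by the posterior, an idea emphasized by Bariletto and Walker (2026):
$$\mathcal S_n=\Big\{G:\sum_k\min(1,n\bar w_k)\,\nu_k^\kappa\le n\log n\Big\}.$$
By Lemma S1.3(ii), $\Pi_n(\mathcal S_n^c)\le C/\log n$ for all data. All $o(1)$ terms below are uniform in $t\le n$ and $G\in\mathcal S_n$.

*Discretization.* Let $y\in Y_t$ and $u=H_t(y|\omega)$. The digamma function lies between $\log x-1/x$ and $\log x$. Hence $|\partial_\alpha\log b_\theta(u)|\le\ell+(\nu+1)/\alpha$, and similarly for $\beta$. Combine this with $b_\theta(u)\le e^\ell\sqrt{\min(\alpha,\beta)}$ and (S1). For $T\ge1$ and $\nu,\nu'\le T$ we obtain
$$|K_t(y;\theta)-K_t(y;\theta')|\le C_\ell T^2\,\|\theta-\theta'\|\,\bar h_t(y),\tag{S10}$$
where the distance is Euclidean in the coordinates $(\sqrt\alpha,\sqrt\beta,\omega)$.

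Let $\gamma=1/(3M+5)$. For $G\in\mathcal S_n$, form $G'\le G$ by deleting the atoms with $\nu_k>n^\gamma$ and $n\bar w_k<1$. Let $a_t$ be the sum of $r_{tk}$ over the deleted atoms. Then
$$f_t(y_t|G')=(1-a_t)f_t(y_t|G),\qquad\frac1n\sum_ta_t\le n^{-\gamma\kappa}\log n .$$
At most $n^{1-\gamma\kappa}\log n$ atoms of $G'$ have $\nu>n^\gamma$, and these have $\nu\le n^{2/\kappa}$. We now build a measure $\tilde G$ from $G'$.

1. Move the atoms with $\nu\le n^\gamma$ to a fixed $n^{-3\gamma}$-net of that region. The net has $O(n^{1-\gamma})$ points.
2. Move the other atoms to a fixed $n^{-1-4/\kappa}$-net of $\{\nu\le n^{2/\kappa}\}$. This net has polynomially many points.
3. Merge equal atoms and round their weights up to multiples of $1/n$.
4. Add mass $C_\ell n^{-\gamma}$ at the point with $\alpha=\beta=1$ and equal weights, whose kernel is $\bar h_t$.

The measure $\tilde G$ has $O(n^{1-\gamma\kappa}\log n)$ atoms. It thus lies in a nonrandom family $\mathcal N_n$ with $\log|\mathcal N_n|=o(n)$. Write $\tilde f_t=f_t(\cdot|\tilde G)$. By (S10),
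$$\tilde G(\Theta)\le1+o(1),\qquad\tilde f_t\ge f_t(\cdot|G')\text{ on }Y_t,\qquad\int_{Y_t}\big(\tilde f_t-f_t(\cdot|G')\big)=o(1).\tag{S11}$$

*Passage to conditional expectations.* Let $\phi_t=\min\{1,q_t/(3\tilde f_t)\}$. We use (S11), the inequality $\min\{1,x/(1-a)\}\le\min(1,x)+a$, and the definition of $\varepsilon_L$ with $\Lambda=G^*/3$. They give
$$\frac1n\sum_t\phi_t(y_t)\le\frac13+\varepsilon_L(G)+\tau_n(\ell)+o(1).$$
For each fixed member of $\mathcal N_n$, the functions $\phi_t$ are predictable and take values in $[0,1]$. The Azuma–Hoeffding inequality, a union bound and the Borel–Cantelli lemma show that, almost surely,
$$\max_{\tilde G\in\mathcal N_n}\Big|\frac1n\sum_t\Big(\phi_t(y_t)-\int\phi_tp_t\Big)\Big|\to0,\qquad\frac1n\sum_t\int_{Y_t^c}p_t-\tau_n(\ell)\to0 .$$
Also $\int\phi_tq_t\le\int\phi_tp_t+\frac12\|p_t-q_t\|_1$.

*Conclusion.* For $x>0$ we have $\min(3,1/x)\ge2-x+(1-x)_+^2$. Apply this with $x=\tilde f_t/q_t$, integrate against $q_t$, and use Jensen's inequality:
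$$3\int\phi_tq_t\ge2-\tilde G(\Theta)+\Big(\int(q_t-\tilde f_t)_+\Big)^2 .$$
Averaging over $t$ gives
$$\frac1n\sum_t\Big(\int(q_t-\tilde f_t)_+\Big)^2\le3\varepsilon_L(G)+3\tau_n(\ell)+\tfrac32d_n(G^*)+o(1).$$
Since $G\ge G'$, (S11) also gives
$$\tfrac12\|p_t-f_t(\cdot|G)\|_1=\int\big(p_t-f_t(\cdot|G)\big)_+\le\int_{Y_t^c}p_t+\tfrac12\|p_t-q_t\|_1+\int(q_t-\tilde f_t)_++o(1).$$
Thus, almost surely and uniformly on $\mathcal S_n$,
$$d_n(G)\le2\tau_n(\ell)+d_n(G^*)+\big(12\varepsilon_L(G)+12\tau_n(\ell)+6d_n(G^*)\big)^{1/2}+o(1).$$
Take posterior expectations, use $d_n\le2$ and (S9), and let $n\to\infty$ and then $\ell\to\infty$. With $d^*=\limsup_nd_n(G^*)\le2$, we obtain
$$\limsup_n\mathbb E_nd_n(G)\le d^*+\sqrt{6d^*}\le4\sqrt{d^*}.\qquad∎$$
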